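# When is physics-informed machine learning a stationary kernel method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression penalized by a linear partial differential equation is a kernel method, but its kernel depends on the domain and is hard to compute. When the equation has constant coefficients, it is tempting to use a translation-invariant kernel instead. We determine the cost of this substitution for every such equation on every smooth convex domain. Over solutions of Sobolev smoothness $s$ in dimension $d$, the best risk of a regularized stationary kernel of amplitude at most $e^B$ is, up to logarithms, the larger of $(nB)^{-2s/(2s+d_*)}$ and $n^{-2s/(2s+d-1)}$. Here $n$ is the sample size and $d_*\in[d-1,d]$ is a rational number read off the symbol of the equation. For the Laplace equation, and for the heat and wave equations in at least two space variables, $d_*=d$, so that no such kernel of polynomial amplitude improves on the Sobolev exponent. The heat equation in one space variable has $d_*=3/2$.

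## 1. Introduction

**Physics-informed kernels.** Physics-informed machine learning (PIML) estimates a function $f^\star$ from i.i.d. observations $Y_i=f^\star(X_i)+\varepsilon_i$, using the knowledge that $\mathscr D(f^\star)\simeq0$ on a domain $\Omega\subseteq[-L,L]^d$, where $\mathscr D$ is a differential operator. Doumèche, Bach, Biau, and Boyer (2024) showed that, for linear $\mathscr D$, minimizing
$$\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda_n\|f\|^2_{H^s_{\rm per}([-2L,2L]^d)}+\mu_n\|\mathscr D(f)\|^2_{L^2(\Omega)}\tag{1}$$
is kernel ridge regression. For many equations, exact physics is now known to improve the Sobolev rate $n^{-2s/(2s+d)}$ to $n^{-2s/(2s+d-1)}$ (Doumèche, 2026).

**Stationary kernels.** The two penalties in (1) live on different sets. Doumèche et al. (2024, Theorem 4.6) prove that the Sobolev penalty can be moved between the torus and $\Omega$ without affecting their rates. If the physical penalty could also be moved to the torus, then, for $\mathscr D=P(\partial)$ with constant coefficients, the kernel would be proportional to
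$$\sum_{\omega\in\frac{\pi}{2L}\mathbb Z^d}\frac{\cos(\omega\cdot(x-y))}{\lambda_n\sum_{|\alpha|\le s}\omega^{2\alpha}+\mu_n|P(i\omega)|^2}.\tag{2}$$
This is the simplified case that these authors use to sketch the proof of their kernel theorem. The kernel (2) is explicit and stationary, that is, a function of $x-y$. The true kernel generally has neither property.

Since the equation is translation invariant, one may hope that the simplification is harmless. More generally, can *some* stationary kernel, designed with full knowledge of $\mathscr D$ and $\Omega$, deliver the physical speed-up?

**Contributions.** We answer this question for all real scalar operators with constant coefficients. Section 3 attaches to $\mathscr D$ an explicit number $d_*\in[d-1,d]$. Section 4 shows that the best worst-case risk of a regularized stationary kernel with $K(x,x)\le e^B$ is, up to logarithmic factors,
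$$r_n(B)=\max\big\{(nB)^{-2s/(2s+d_*)},\ n^{-2s/(2s+d-1)}\big\}.\tag{3}$$
Thus a kernel of polynomial amplitude can improve on the Sobolev exponent if and only if the principal part of $\mathscr D$ is a product of real directional derivatives. For all other operators, the physics multiplies the effective sample size by at most the logarithm of the amplitude. In particular, the domain of the physical penalty can change the convergence rate. Section 5 computes $d_*$ for classical equations.

## 2. Related works

**Rates for PIML.** Doumèche et al. (2024) establish a speed-up for $\mathscr D=d/dx$, and Doumèche et al. (2025) approximate the kernel of (1) numerically. Brogat-Motte et al. (2026) obtain fast rates from derivative observations. The closest statistical work is that of Doumèche (2026). He finds minimax rates, including the effect of modeling error, for elliptic operators of order larger than $d/2$ and hyperbolic operators of order at most two. His lower bounds concern all estimators, and therefore do not distinguish stationary kernels from the others.

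**Stationary priors and plane waves.** Stationary covariances derived from differential equations are classical in spatial statistics (e.g., Lindgren et al., 2011). The priors of Härkönen et al. (2023) are also stationary when they retain only real frequencies. For the Helmholtz equation in the disk, Parolin et al. (2023) prove that approximation by propagative plane waves needs exponentially large coefficients, and they identify evanescent modes as the cause. Their frequencies lie on the characteristic circle. We allow arbitrary real frequencies and arbitrary equations. Stable approximation is then always possible, and the question is how much variance it costs.

**Origin of the tools.** The determinant identity in our lower bound is the chain rule for the information gain (e.g., Srinivas et al., 2010). The boundary behavior of stationary kernels on an interval is studied by Avron et al. (2019). Testing an equation on rescaled exponential solutions is a classical device for the Cauchy problem, where conditions on lower-order terms like those in Definition 3.2 are called Levi conditions (e.g., Svensson, 1969). A similar minimum over subspaces appears for hyperplane arrangements in Mustață (2006). Lemma C.1 is a quantitative form of Ehrenpreis's fundamental principle, proved by the method of Hörmander (1990).

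## 3. PIML as a stationary kernel method

We work under the following assumptions.

- The domain $\Omega\subseteq\mathbb R^d$, $d\ge2$, is bounded, open and convex, with $C^2$ boundary. We place the origin in $\Omega$.
- The distribution $\mathbb P_X$ has a density on $\Omega$ lying between two positive constants. The noise is centered, independent of $X$, and has variance $\sigma^2\in(0,\infty)$.
- The operator is $\mathscr D=P(\partial)$, where $P=P_m+\dots+P_0$ is a real polynomial of degree $m\ge1$, written as the sum of its homogeneous parts.

For an integer $s>d/2$, the targets range over
$$\mathscr F=\{f\in H^s(\Omega):\ \|f\|_{H^s(\Omega)}\le1,\ \mathscr D(f)=0\},$$
where the equation holds in the sense of distributions. We write $\|\cdot\|_{\mathbb P}$ for the $L^2(\mathbb P_X)$ norm and $\|\cdot\|_n$ for its empirical version. Positive constants $c,C$ may change from line to line. They depend only on $\Omega$, $P$, $s$, $\sigma$, and the density bounds, as does the meaning of "large enough".

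For a deterministic kernel $K$ with reproducing norm $\|\cdot\|_K$, let
$$\hat f_K=\operatorname*{argmin}_f\ \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\|f\|_K^2,\qquad \mathscr E_n(K)=\sup_{f^\star\in\mathscr F}\mathbb E\|\hat f_K-f^\star\|_{\mathbb P}^2 .$$
The hyperparameters are absorbed in $K$, which may depend on $n$. The effective dimension is $\mathscr N(K)=\operatorname{tr}(L_K(\mathrm{Id}+L_K)^{-1})$, where $L_K$ is the integral operator of $K$ on $L^2(\mathbb P_X)$.

**Definition 3.1 (Regularized stationary kernels).** For $B\ge1$, let $\mathscr K_n(B)$ be the set of real continuous positive semidefinite kernels on $\mathbb R^d$ that depend only on $x-y$ and satisfy
$$K(0,0)\le e^B\qquad\text{and}\qquad\mathscr N(K)\le n/\log n .$$

We call $K(0,0)$ the amplitude. Computing $\hat f_K$ involves adding $n$ to the diagonal entries $K(0,0)$ of the kernel matrix, so $B$ measures the number of digits that this step may require. The bound on $\mathscr N(K)$ excludes estimators close to interpolation. No other condition is placed on the spectral measure, and the functions in the reproducing space need not solve the equation.

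We say that $\mathscr D$ *splits* if $P_m$ is a product of real linear forms. For a linear subspace $F\subsetneq\mathbb R^d$ and a polynomial $Q\ne0$, let $\operatorname{ord}_FQ$ be the order of vanishing of $Q$ along $F$. This is the lowest degree of its monomials in coordinates transverse to $F$.

**Definition 3.2 (Stationary dimension).** If $\mathscr D$ does not split, set $d_*=d$. If it splits, let $\theta_F$ be the largest $\theta\in[0,1]$ such that
$$\theta\,(\operatorname{ord}_FP_m-\operatorname{ord}_FP_{m-k})\le k\qquad\text{whenever }P_{m-k}\neq0,$$
and set
$$d_*=d-\min_{F\subsetneq\mathbb R^d}\ \theta_F\operatorname{codim}F .$$

The number $\theta_F$ takes finitely many rational values in $[1/m,1]$. Hence $d-1\le d_*\le d-1/m$ when $\mathscr D$ splits.

Stationary kernels are built from plane waves with real frequencies. The next proposition bounds the number of such waves needed to approximate all solutions with coefficients of a given size.

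**Proposition 3.3 (Plane wave approximation).** Let $R$ be large enough and let $b_*\in[1,R]$ be a power of two. There is a finite set $\Lambda\subseteq\mathbb R^d$ of frequencies of norm at most $R\log^CR$, with
$$|\Lambda|\le\big(R^{d-1}+R^{d_*}/b_*\big)\log^CR,$$
such that every $f\in\mathscr F$ admits coefficients $c_\omega\in\mathbb C$ satisfying
$$\Big\|f-\sum_{\omega\in\Lambda}c_\omega e^{i\omega\cdot x}\Big\|_{L^2(\Omega)}\le CR^{-s},\qquad\sum_{\omega\in\Lambda}|c_\omega|\le R^Ce^{Cb_*}.$$

**Proof (sketch).** The full argument is in Appendix C. A solution is close to a superposition of exponentials $e^{(\eta+i\xi)\cdot x}$, with $\eta+i\xi$ near a complex zero of $P$. Each of them can be built from real frequencies on a segment through $\xi$ in the direction $\eta$. These segments fill a volume of at most about $R^{d_*}$. Coefficients of size $e^{Cb}$ make it possible to confine a sum of plane waves to a boundary layer of width $1/b$. A frequency cube of side $b$ then needs about $b^{d-1}$ waves rather than $b^d$. ∎

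## 4. Convergence rates

### 4.1. The best stationary rate

**Theorem 4.1 (Price of stationarity).** Let $r_n(B)$ be given by (3), and let $n$ be large enough.

1. For every $B\ge1$ and every $K\in\mathscr K_n(B)$, one has $\mathscr E_n(K)\ge c\,r_n(B)$.
2. For every $B\ge C\log n$, there is a kernel $K\in\mathscr K_n(B)$, equal to a finite sum of cosines, such that $\mathscr E_n(K)\le r_n(B)\log^Cn$.

**Proof (sketch).** The second statement is deduced from Proposition 3.3 in Appendix D. The first is proved in Appendices A and B, along the following lines.

When $d_*>d-1$, the equation has solutions of frequency $R$ that concentrate in a cell of volume $R^{-d_*}$ at a boundary point $p$. A kernel with small bias must reproduce these peaks. By stationarity, it also reproduces their translates centered at $tp$ on the smaller domain $t\Omega$. Arrange about $R^{d_*}$ such translates by increasing $t$. Each is large on its own cell and small on all earlier cells.

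This triangular structure forces a log-determinant of the kernel matrix to be at least of order $R^{d_*}$. One eigenvalue contributes at most $CB$, so at least $cR^{d_*}/B$ eigenvalues are bounded below. Each of them adds $c/n$ to the variance. ∎

The two terms in (3) are equal when $B$ equals
$$\beta_n=n^{(d_*-d+1)/(2s+d-1)}.$$
Hence a stationary kernel can reach the rate in dimension $d-1$, but it must then have $\log K(0,0)\geq\beta_n$, up to logarithmic factors. Unless $d_*=d-1$, this is a stretched exponential amplitude.

### 4.2. The domain of the physical penalty matters

**Corollary 4.2 (Torus versus domain).** Assume that $m\le s$, and let constants also depend on $L$. The following holds for $n$ large enough.

1. Suppose that the physical penalty in (1) is integrated over $[-2L,2L]^d$ instead of $\Omega$. For all $\lambda_n\ge1/n$ and $\mu_n\ge0$, the worst-case risk over $\mathscr F$ is at least $c(n\log n)^{-2s/(2s+d_*)}$.
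2. For the minimizer of (1) itself, with $\lambda_n=n^{-2s/(2s+d-1)}$ and all sufficiently large $\mu_n$ (depending on $n$), it is at most $n^{-2s/(2s+d-1)}\log^Cn$.

The second statement is included for comparison. Doumèche (2026) gives sharper versions for the operators that he considers. Together, the two statements show that (2) loses a power of $n$ whenever $d_*>d-1$.

## 5. Application: the stationary dimension of classical equations

Suppose that $P_m=\ell_1\cdots\ell_m$ splits. In Definition 3.2, it is enough to let $F$ range over the intersections of the hyperplanes $\{\ell_j=0\}$. Indeed, if none of them contains $F$, then $\theta_F=1$. Otherwise, replacing $F$ by the intersection of those that contain it preserves $\operatorname{ord}_FP_m$, and increases neither $\theta_F$ nor the codimension.

For the heat operator $\partial_t-\partial_x^2$, the only subspace to examine is $F=\{\xi_x=0\}$. Here $\operatorname{ord}_FP_2=2$ and $\operatorname{ord}_FP_1=0$, so $\theta_F=1/2$ and $d_*=3/2$. The corresponding peaks have duration $1/R$ and spatial width $1/\sqrt R$.

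The table gives further examples. Rates are for $s=2$, up to logarithms, and time counts as one of the $d$ variables.

| Operator | $d$ | $d_*$ | Rate with polynomial amplitude | Rate with unrestricted amplitude | $\beta_n$ |
|---|---|---|---|---|---|
| Transport, wave | 2 | $1$ | $n^{-4/5}$ | $n^{-4/5}$ | $1$ |
| Airy, $\partial_t+\partial_x^3$ | 2 | $4/3$ | $n^{-3/4}$ | $n^{-4/5}$ | $n^{1/15}$ |
| Heat | 2 | $3/2$ | $n^{-8/11}$ | $n^{-4/5}$ | $n^{1/10}$ |
| Laplace, Helmholtz | 2 | $2$ | $n^{-2/3}$ | $n^{-4/5}$ | $n^{1/5}$ |
| $\partial_1\partial_2(\partial_1+\partial_2)-\partial_3^2$ | 3 | $7/3$ | $n^{-12/19}$ | $n^{-2/3}$ | $n^{1/18}$ |
| Laplace, heat, wave | 3 | $3$ | $n^{-4/7}$ | $n^{-2/3}$ | $n^{1/6}$ |

In the fifth row, the minimum is attained on the third coordinate axis, so subspaces of codimension larger than one are needed. In the plane, $\partial_1^m-\partial_2^l$ with $0\le l<m$ has $d_*=1+l/m$. Every rational number in $[1,2]$ is therefore a stationary dimension.

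## 6. Conclusion

A translation-invariant equation generally calls for a kernel that is not translation invariant. Its solutions can have fine structure near the boundary, and a stationary kernel of moderate amplitude can resolve that structure only by paying the same variance throughout the domain. Theorem 4.1 quantifies this cost, up to logarithms, for every scalar equation with real constant coefficients.

We do not know whether the bound on the effective dimension in Definition 3.1 can be removed. Data-dependent kernels are not covered either. On polytopes and cylinders, only some normal directions occur on the faces, and the exponent may then depend on the domain.

## Appendix A. Localized solutions

The dot product on $\mathbb C^d$ is bilinear, $\mathbb B(x,r)$ is a closed ball, and $\Pi_F$ is the orthogonal projection on $F$. Since $\partial\Omega$ is $C^2$, there is $r_0>0$ such that every point of $\bar\Omega$ lies in a ball of radius $r_0$ contained in $\bar\Omega$.

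Given a subspace $F$ and $\theta\in[0,1]$, set
$$A=R^{1-\theta}\,\Pi_{F^\perp}+R\,\Pi_F,\qquad v=1/\det A=R^{-(d-\theta\operatorname{codim}F)}.$$
We consider three situations.

- **(a)** $\mathscr D$ does not split, $\theta=0$, and $F=\nu_0^\perp$, with $\nu_0$ given by the next lemma.
- **(b)** $\mathscr D$ splits and $\theta=\theta_F<1$.
- **(c)** $\mathscr D$ splits, $F$ is a hyperplane on which $P_m$ vanishes, and $\theta=\theta_F=1$.

**Lemma A.1 (Limiting symbol).** In each situation, suitable real multiples $P^R$ of $\zeta\mapsto P(A\zeta)$ converge to a polynomial $P^\infty$ as $R\to\infty$. There are a unit vector $\nu_0\in F^\perp$ and $\xi_0\in\mathbb R^d$ such that $z\mapsto P^\infty(i\xi_0+z\nu_0)$ is nonconstant. In (a) and (b), it has a root with positive real part.

**Proof.** In (a), $A=R\,\mathrm{Id}$ and $P^\infty=P_m$. It suffices to find a complex zero $\zeta$ of $P_m$ with $P_m(\operatorname{Re}\zeta)\ne0$, and to write $\zeta=z_0\nu_0+i\xi_0$ with $z_0>0$.

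Suppose that there is none. Then the real parts of the zeros form a set with empty interior. Let $H$ be the tangent hyperplane at a smooth point of the zero set. By the submersion theorem, $\operatorname{Re}:H\to\mathbb R^d$ is not onto, so some real vector $a\neq0$ is orthogonal to $\operatorname{Re}H$. Since $iH=H$, we get $H=\{\zeta:a\cdot\zeta=0\}$. The Gauss map is thus holomorphic with values in real projective space, hence locally constant. Each irreducible component of the zero set is then a hyperplane with a real normal, and contains $0$ by homogeneity. So $\mathscr D$ splits, a contradiction.

In (b) and (c), let $q=\operatorname{ord}_FP_m\ge1$. Let $P_{k,j}$ be the part of $P_{m-k}$ of degree $q-j$ in the $F^\perp$ variables. Then
$$R^{\theta q-m}P(A\zeta)=\sum_{k,j}R^{\theta j-k}P_{k,j}(\zeta).$$
By the definition of $\theta_F$, every nonzero term has $\theta j\le k$. The limit is $P^\infty=\sum_{\theta j=k}P_{k,j}$, which contains $P_{0,0}\ne0$. Choose a unit vector $\nu_0\in F^\perp$ and $\xi_0\in F$ such that no nonzero $P_{k,j}$ vanishes at $\nu_0+\xi_0$. Up to a nonzero factor,
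$$P^\infty(i\xi_0+z\nu_0)=z^q+a_1z^{q-1}+\dots+a_q ,$$
where $a_j=0$ unless $\theta j$ is an integer, in which case $a_j\in i^{\,j-\theta j}\mathbb R$.

In (b), $0<\theta<1$, so $a_1=0$ and $a_2\in i\mathbb R$. Some $a_j$ is nonzero, by maximality of $\theta_F$. Thus the roots are not all zero, and the sum of their squares is $-2a_2\in i\mathbb R$. They cannot all be purely imaginary. Since they sum to zero, one has positive real part. ∎

**Lemma A.2 (Peaks).** There is a nonempty set $\Gamma$, relatively open in $\partial\Omega$ in (a) and (b), and in $F$ in (c), with the following property. For $R$ large enough and $p\in\Gamma$, there are a real smooth solution $\phi_p$ of $\mathscr D(\phi_p)=0$ and a set $U_p\subseteq\Omega\cap\{|A(x-p)|\le1\}$ of volume $cv$ such that:

1. $|\partial^\alpha\phi_p(x)|\le CR^{|\alpha|}(1+|A(x-p)|)^{-d}$ for $x\in\Omega$ and $|\alpha|\le s$;
2. $\phi_p\ge1/2$ on $U_p$;
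3. in (a) and (b), $U_p-(1-t)p\subseteq t\Omega$ for all $t\in[1/2,1]$.

If $F$ is a hyperplane, then $\Pi_F\Gamma$ has nonempty interior in $F$.

**Proof.** *Step 1: The profile.* Draw a small circle $\mathscr C$ around a root given by Lemma A.1, passing through no root. In (a) and (b), take it inside $\{\operatorname{Re}z>0\}$. Choose $\rho\in(0,1/6]$ small enough. By continuity and Rouché's theorem, for $R$ large, $|\nu-\nu_0|\le\rho$ and $|\xi-\xi_0|\le\rho$, the polynomial $z\mapsto P^R(i\xi+z\nu)$ is bounded away from zero on $\mathscr C$ and has a root inside.

Let $a$ be a smooth probability density supported in $\mathbb B(\xi_0,\rho)$, and set
$$\Phi_\nu(y)=\operatorname{Re}\frac1{2\pi i}\oint_{\mathscr C}\int a(\xi)\,e^{(i\xi+z\nu)\cdot y}\,\frac{\partial_z[P^R(i\xi+z\nu)]}{P^R(i\xi+z\nu)}\,d\xi\,dz .$$
The residue theorem gives $P^R(\partial)\Phi_\nu=0$ and $\Phi_\nu(0)\ge1$. Integrating by parts in $\xi$ gives, uniformly in $R$ and $\nu$,
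$$|\partial^\alpha\Phi_\nu(y)|\le C(1+|y|)^{-d}\max_{z\in\mathscr C}|e^{z\,\nu\cdot y}|,\qquad|\alpha|\le s.\tag{4}$$
Hence $\Phi_\nu\ge1/2$ on $\mathbb B(0,3c_0)$ for a small $c_0\le1/3$. With $\nu$ chosen below, we take
$$\phi_p(x)=\Phi_\nu(A(x-p)),\qquad U_p=p+A^{-1}\mathbb B(-2c_0\nu_0,c_0).$$
Then $\phi_p$ is a solution and property 2 holds.

*Step 2: Situations (a) and (b).* Let $\mathbf n_p$ be the outer unit normal, and let $\Gamma=\{p\in\partial\Omega:|\mathbf n_p-\nu_0|<\rho\}$. This set is nonempty, relatively open, and locally a graph over $\nu_0^\perp$. Take $\nu=R^{1-\theta}A^{-1}\mathbf n_p$. The map $R^{1-\theta}A^{-1}$ has norm at most one and fixes $\nu_0$, so $|\nu-\nu_0|<\rho$. By convexity,
$$\nu\cdot A(x-p)=R^{1-\theta}\,\mathbf n_p\cdot(x-p)\le0\qquad\text{for }x\in\Omega,$$
and (4) gives property 1.

Every $u\in U_p-p$ satisfies $|u|\le3c_0R^{\theta-1}$ and $\mathbf n_p\cdot u\le-c_0R^{\theta-1}/2$. For $R$ large, $tp+u$ therefore lies in the open ball of radius $r_0/2$ internally tangent to $t\Omega$ at $tp$. This proves property 3 and $U_p\subseteq\Omega$.

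*Step 3: Situation (c).* Take $\nu=\nu_0$ and $\Gamma=\{p\in F:|p|<c_0\}$, with $c_0$ so small that $\mathbb B(0,4c_0)\subseteq\Omega$. Then $U_p\subseteq\Omega$. Since $\nu_0\cdot A(x-p)=\nu_0\cdot x$ is bounded on $\Omega$, (4) again gives property 1. ∎

## Appendix B. Proof of the lower bound in Theorem 4.1

Write $\mathscr E=\mathscr E_n(K)$ and $\hat f_K=\sum_iY_iw_i$, where the functions $w_i$ depend only on the design. Let $Wf=\sum_if(X_i)w_i$ be the noiseless estimator. Lemma A.2 gives $\|\phi_p\|_{\mathbb P}^2\le Cv$ and $\|\phi_p\|_{H^s(\Omega)}^2\le CR^{2s}v$. By the bias–variance decomposition,
$$\sigma^2\,\mathbb E\sum_{i=1}^n\|w_i\|_{\mathbb P}^2\le\mathscr E,\qquad\mathbb E\|W\phi_p-\phi_p\|_{\mathbb P}^2\le C\mathscr ER^{2s}v.\tag{5}$$

For each of two values of $R$, we show that $\mathscr E\ge cR^{-2s}$. In doing so we may assume that $\mathscr E\le\delta R^{-2s}$, where $\delta\in(0,1)$ is a small constant. Below, only constants written $c_\delta$ depend on $\delta$.

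### B.1. The term $n^{-2s/(2s+d-1)}$

Take $R=n^{1/(2s+d-1)}$. One of (a), (b), (c) always holds with $F$ a hyperplane. Since $\Pi_FU_p\subseteq\mathbb B(\Pi_Fp,1/R)$, we can select $cR^{d-1}$ disjoint sets $U_p$.

For $\delta$ small, (5), Jensen's inequality and Lemma A.2 give $\int_{U_p}(\mathbb EW\phi_p)^2\,d\mathbb P_X\ge cv$. On the other hand, by the Cauchy–Schwarz inequality,
$$(\mathbb EW\phi_p(x))^2\le n\|\phi_p\|_{\mathbb P}^2\ \mathbb E\sum_iw_i(x)^2\le Cnv\ \mathbb E\sum_iw_i(x)^2 .$$
Integrating over the selected sets and using (5), we obtain $\mathscr E\ge cR^{d-1}/n=cR^{-2s}$.

### B.2. The term $(nB)^{-2s/(2s+d_*)}$

It remains to treat the case $d_*>d-1$ and $B\le\beta_n$. We can then place ourselves in (a) or (b), with $v=R^{-d_*}$. Take $R=(nB)^{1/(2s+d_*)}$, so that $R\le n^{1/(2s+d-1)}$. Both $R$ and $nv$ tend to infinity, uniformly in $B$.

**Step 1: Reproducing one peak.** Comparing $W\phi_p$ with the zero function in the minimization that defines it gives $\|W\phi_p\|_K^2\le\|\phi_p\|_n^2$. Together with (5), this shows that some realization $g_p$ of $W\phi_p$ satisfies
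$$\|g_p-\phi_p\|_{\mathbb P}^2+\delta\|g_p\|_K^2\le C\delta v.\tag{6}$$
From now on, $g_p$ is a fixed function on $\mathbb R^d$.

**Step 2: Moving the peaks inside.** The set $\{tp:1/2<t<1,\ p\in\Gamma\}$ is open and nonempty. Let $x_j=t_jp_j$, $1\le j\le M$, be its points in the lattice $(3/\delta)A^{-1}\mathbb Z^d$, numbered so that $t_1\le\dots\le t_M$. The mesh of this lattice tends to zero, so $M\ge c_\delta/v$. Define
$$V_j=U_{p_j}-(1-t_j)p_j,\qquad g_j=g_{p_j}(\cdot+(1-t_j)p_j),\qquad\psi_j=\phi_{p_j}(\cdot+(1-t_j)p_j).$$
The sets $V_j$ are disjoint, $\psi_j\ge1/2$ on $V_j$, and $\mathbb P_X(V_j)\ge4c_1v$ for a constant $c_1>0$. Moreover $\|g_j\|_K=\|g_{p_j}\|_K$, by stationarity.

For $l\le j$, we have $V_l\subseteq t_l\Omega\subseteq t_j\Omega$, while $t_j\Omega+(1-t_j)p_j\subseteq\Omega$ by convexity. Therefore (6) controls $g_j-\psi_j$ on $V_1\cup\dots\cup V_j$. For $l<j$, every $x\in V_l$ satisfies $|A(x-x_j)|\ge2/\delta$. By Lemma A.2, the integral of $\psi_j^2$ over $V_1\cup\dots\cup V_{j-1}$ is then at most $C\delta v$. Consequently, the function $\Delta_j=g_j\mathbf 1_{V_1\cup\dots\cup V_j}-\psi_j\mathbf 1_{V_j}$ satisfies
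$$\|\Delta_j\|_{\mathbb P}^2+\delta\|g_j\|_K^2\le C\delta v.\tag{7}$$

**Step 3: A large determinant.** Draw $n+1$ design points, and let $\mathbb K$ be their kernel matrix and $Q=(I+\mathbb K/n)^{-1}$. The map $S\mapsto\operatorname{tr}(S(\mathrm{Id}+S)^{-1})$ is concave on positive operators. Jensen's inequality, applied to the empirical covariance operator, gives
$$\mathbb E\operatorname{tr}(I-Q)\le2\mathscr N(K)\le2n/\log n .$$
Call an index $i$ *good* if $Q_{ii}\ge1-\delta/4$, and *bad* otherwise. The expected number of bad indices is at most $8n/(\delta\log n)$.

Let $I_j$ be the set of good indices $i$ with $X_i\in V_j$, and put
$$L_j(g)=\frac1{\sqrt{n|I_j|}}\sum_{i\in I_j}g(X_i),\qquad Z_j=\delta\|g_j\|_K^2+\frac1n\sum_{i=1}^{n+1}\Delta_j(X_i)^2,$$
with $L_j=0$ if $I_j$ is empty. Let $H$ be the Gram matrix of the functionals $L_1,\dots,L_M$ on the reproducing space. Successive rank-one updates, together with the identity $\langle h,S^{-1}h\rangle=\sup_g\langle h,g\rangle^2/\langle g,Sg\rangle$, give
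$$\det(I+H/\delta)=\prod_{j=1}^M\Big(1+\sup_{g\ne0}\frac{L_j(g)^2}{\delta\|g\|_K^2+\sum_{l<j}L_l(g)^2}\Big).\tag{8}$$
For $g=g_j$, the Cauchy–Schwarz inequality shows that the denominator is at most $Z_j$, and that
$$L_j(g_j)\ge\tfrac12\sqrt{|I_j|/n}-\sqrt{Z_j}.$$
Thus the $j$th factor in (8) is at least $8$ whenever $|I_j|\ge c_1nv$ and $Z_j\le c_1v/64$. Let $M'$ be the number of such $j$. There are three possible causes of failure.

- By (7) and Markov's inequality, $\mathbb P(Z_j>c_1v/64)\le1/8$ once $\delta$ is fixed small enough.
- By Chebyshev's inequality, for $n$ large, $V_j$ contains fewer than $2c_1nv$ design points with probability at most $1/8$.
- The expected number of sets $V_j$ containing more than $c_1nv$ bad points is at most $8/(c_1\delta v\log n)$, which is at most $M/4$ for $n$ large.

Hence $\mathbb EM'\ge M/2$. Let $N$ be the number of eigenvalues of $H$ that are at least $\delta$. All eigenvalues of $H$ are at most $\|\mathbb K/n\|\le2e^B$, so
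$$8^{M'}\le\det(I+H/\delta)\le2^M(1+2e^B/\delta)^N .$$
Taking logarithms and expectations yields $\mathbb EN\ge c_\delta R^{d_*}/B$.

**Step 4: From eigenvalues to variance.** We have $H=U^\top(\mathbb K/n)U$, where the nonzero columns of $U$ are orthonormal and supported on good indices. Let $D$ be the diagonal part of $Q$. On a subspace of dimension $N$,
$$u^\top Q^{-1}u\ge(1+\delta)|u|^2\ge(1+\delta)(1-\delta/4)\,u^\top D^{-1}u\ge(1+\delta/2)\,u^\top D^{-1}u .$$
So $D^{-1/2}QD^{-1/2}$ has at least $N$ eigenvalues not exceeding $1-\delta/3$. Its diagonal entries equal one. Computing its Frobenius distance to $I$, and using the arithmetic–geometric mean inequality, we get
$$\frac{\delta^2N}9\le\sum_{i\ne l}\frac{Q_{il}^2}{Q_{ii}Q_{ll}}\le\sum_{i\ne l}\frac{Q_{il}^2}{Q_{ii}^2}.$$

By block inversion, the numbers $-Q_{il}/Q_{ii}$, $l\ne i$, are the weights at $X_i$ of the estimator trained on the other $n$ points. The right-hand side therefore has expectation $(n+1)\,\mathbb E\sum_l\|w_l\|_{\mathbb P}^2$. By (5),
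$$\mathscr E\ge c_\delta\frac{R^{d_*}}{nB}=c_\delta R^{-2s}.\qquad∎$$

## Appendix C. Proof of Proposition 3.3

Let $T=\log^3R$ and $\mathscr V=\{\zeta\in\mathbb C^d:P(\zeta)=0\}$. For a bounded convex set $E$, let $h_E(\eta)=\sup_{x\in E}\eta\cdot x$, and write $h=h_\Omega\ge0$. The functions
$$e_\zeta(x)=e^{\zeta\cdot x-h(\operatorname{Re}\zeta)}$$
are bounded by one on $\Omega$. We write $\tilde\varphi(\zeta)=\int\varphi(x)e^{\zeta\cdot x}dx$.

Fix $r>0$ with $\mathbb B(0,4r)\subseteq\Omega$, and let $\psi$ be the probability density proportional to $\exp(-1/(r^2-|x|^2))$ on $\{|x|<r\}$. This function is of Gevrey class two, so
$$|\tilde\psi(\zeta)|\le C\exp\big(r|\operatorname{Re}\zeta|-c|\zeta|^{1/2}\big).\tag{9}$$

### C.1. From solutions to complex exponentials

**Lemma C.1 (Exponential representation).** Every $f\in\mathscr F$ is within $CR^{-s}$ in $L^2(\Omega)$ of a function $\int e_\zeta\,d\gamma(\zeta)$, where $\gamma$ is a complex measure of total variation at most $R^C$ supported on
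$$\mathscr Z=\{\zeta\in\mathbb C^d:\ |\zeta|\le RT,\ \operatorname{dist}(\zeta,\mathscr V)\le2sT\}.$$

**Proof.** *Step 1: Smooth solutions.* Let $E\subseteq\Omega$ be compact and convex with nonempty interior, and let $u\in C_c^\infty(\mathbb R^d)$ solve the equation near $E$. Let $\mathscr V^+$ be the closed $1$-neighborhood of $\mathscr V$. We claim that every $\varphi\in C_c^\infty(\operatorname{int}E)$ satisfies
$$\Big|\int u\varphi\Big|\le CM\|u\|_{H^{m+2d+3}},\qquad\text{where }M=\sup_{\zeta\in\mathscr V^+}|\tilde\varphi(\zeta)|e^{-h_E(\operatorname{Re}\zeta)}.\tag{10}$$

Take a smooth cutoff $0\le\chi\le1$ with bounded gradient, supported in $\mathscr V^+$ and equal to one within distance $1/3$ of $\mathscr V$. Factoring $P$ along a direction where $P_m\ne0$ gives $|P|\ge c\operatorname{dist}(\cdot,\mathscr V)^m$. The form $\varpi=\tilde\varphi\,\bar\partial\chi/P$ is thus smooth, $\bar\partial$-closed, and bounded by $CMe^{h_E(\operatorname{Re}\zeta)}$.

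By Hörmander (1990, Theorem 4.4.2), for any plurisubharmonic $\Psi$ there is $w$ with $\bar\partial w=\varpi$ and
$$\int|w|^2e^{-\Psi}(1+|\zeta|^2)^{-2}\le\int|\varpi|^2e^{-\Psi},$$
provided that the right-hand side is finite. For $\Psi=2h_E(\operatorname{Re}\zeta)+(d+1)\log(1+|\zeta|^2)$, it is at most $CM^2$. The functions
$$G_1=\chi\tilde\varphi-Pw,\qquad G_2=(1-\chi)\tilde\varphi/P+w$$
are entire, and $\tilde\varphi=G_1+PG_2$. The mean value inequality on unit balls gives
$$|G_1(\zeta)|\le CM(1+|\zeta|)^{m+d+3}e^{h_E(\operatorname{Re}\zeta)},$$
and the same bound for $G_2$ with a constant depending on $\varphi$.

By the Paley–Wiener–Schwartz theorem, $G_j=\tilde g_j$ for distributions $g_j$ supported in $E$, and $\varphi=g_1+P(-\partial)g_2$. Hence $\int u\varphi=\langle g_1,u\rangle$, and Parseval's formula proves (10).

The functions $\tilde\varphi\,e^{-h_E(\operatorname{Re}\zeta)}$ vanish at infinity. The Hahn–Banach and Riesz theorems therefore provide a measure $\gamma$ on $\mathscr V^+$, of total variation at most $C\|u\|_{H^{m+2d+3}}$, such that
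$$u(x)=\int e^{\zeta\cdot x-h_E(\operatorname{Re}\zeta)}\,d\gamma(\zeta),\qquad x\in E.\tag{11}$$

*Step 2: Smoothing.* For small $t>0$ and $x\in\Omega$, set
$$f_t(x)=\int f((1-t)x+ty)\,(\psi*\psi)(y)\,dy .$$
The function $f-\sum_{j=1}^s(-1)^{j+1}\binom sjf_{j/R}$ is an average over $y$ of $s$th differences, with step $1/R$, of $t\mapsto f((1-t)x+ty)$. Write these differences as integrals of the $s$th derivative. Minkowski's inequality then bounds the $L^2(\Omega)$ norm by $CR^{-s}$.

It remains to represent $f_t$ for $t=j/R$, $1\le j\le s$. Let $u=(f\mathbf 1_\Omega)*t^{-d}\psi(\cdot/t)$ and $E=(1-t)\bar\Omega+\mathbb B(0,tr)$. Since $E+\mathbb B(0,2tr)\subseteq\Omega$, the function $u$ solves the equation near $E$. Also $\|u\|_{H^{m+2d+3}}\le R^C$. By (11),
$$f_t(x)=\int u((1-t)x+ty)\psi(y)\,dy=\int e_{(1-t)\zeta}(x)\,\tilde\psi(t\zeta)\,e^{-tr|\operatorname{Re}\zeta|}\,d\gamma(\zeta).$$
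By (9), the region $|\zeta|>RT$ contributes at most $R^Ce^{-c\sqrt T}\le R^{-s}$. On the rest of $\mathscr V^+$, we have $(1-t)\zeta\in\mathscr Z$. ∎

### C.2. Counting real frequencies

For a power of two $1\le b<b_*$, let $\mathscr Z_b=\{\zeta\in\mathscr Z:|\operatorname{Re}\zeta|\le2b\}$, and let $\mathscr Z_{b_*}=\mathscr Z$. Define
$$S_b=\{\xi+t\eta+u:\ \eta+i\xi\in\mathscr Z_b,\ |t|\le T,\ |u|\le Tb\}\subseteq\mathbb B(0,CRT^2)\subseteq\mathbb R^d.$$

**Lemma C.2 (Covering numbers).** The number of balls of radius $b$ needed to cover $S_b$ is at most $T^C(R/b)^{d-1}$ if $b<b_*$, and at most $T^C\big((R/b)^{d-1}+R^{d_*}/b^d\big)$ if $b=b_*$.

**Proof.** *Step 1: The case $b<b_*$.* It suffices to count the points $\omega$ of $(b/\sqrt d)\mathbb Z^d$ with $|\omega|\le CRT^2$ and $\operatorname{dist}(i\omega,\mathscr V)\le CTb$. Fix such a point and let $\rho=C'Tb$.

Suppose that $\rho|\partial_j\partial^\alpha P(i\omega)|\le|\partial^\alpha P(i\omega)|$ for all $j$ and $\alpha$. Then $|\partial^\alpha P(i\omega)|\le\rho^{-|\alpha|}|P(i\omega)|$ for all $\alpha$, and in particular $P(i\omega)\ne0$. By Taylor's formula, $P$ has no zero within distance $c\rho$ of $i\omega$. For $C'$ large, this is a contradiction.

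So, for some $j$ and $\alpha$, the restriction $q$ of $\partial^\alpha P(i\,\cdot)$ to the $j$th coordinate line through $\omega$ satisfies $|q|<\rho|q'|$ at $\omega$. The formula for $q'/q$ then places $\omega$ within $m\rho$ of one of the at most $m$ roots of $q$. For each $j$ and $\alpha$, this leaves at most $CT$ lattice points on each of $C(RT^2/b)^{d-1}$ lines.

*Step 2: A volume bound.* The claim for $b=b_*$ is trivial when $d_*=d$. Assume that $P_m=\ell_1\cdots\ell_m$ splits, and let $\zeta\in\mathscr V$. Among the $\ell_j$ and the coordinate forms, choose successively $y_1,\dots,y_d$, where $y_l$ minimizes $|y(\zeta)|$ over the forms outside the span of $y_1,\dots,y_{l-1}$. The numbers $\rho_l=|y_l(\zeta)|$ are nondecreasing. We claim that
$$\rho_1\cdots\rho_d\le C\rho_d^{\,d_*}.\tag{12}$$

We may assume that $\rho_1>0$. For $l<d$, put $\tau_l=\rho_l/\rho_{l+1}\le1$ and $F_l=\{y_1=\dots=y_l=0\}$. If $l$ is the first index such that $\ell_j\in\operatorname{span}(y_1,\dots,y_l)$, then $|\ell_j(\zeta)|\ge\rho_l=\rho_d\tau_l\cdots\tau_{d-1}$. Multiplying these bounds, and expanding $P_{m-k}$ in the variables $y_l$, we obtain
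$$|P_m(\zeta)|\ge\rho_d^m\prod_{l<d}\tau_l^{\operatorname{ord}_{F_l}P_m},\qquad|P_{m-k}(\zeta)|\le C\rho_d^{m-k}\prod_{l<d}\tau_l^{\operatorname{ord}_{F_l}P_{m-k}}.$$
Since $P(\zeta)=0$, some $k\ge1$ satisfies $|P_m(\zeta)|\le m|P_{m-k}(\zeta)|$. By Definition 3.2,
$$\operatorname{ord}_{F_l}P_m-\operatorname{ord}_{F_l}P_{m-k}\le k/\theta_{F_l}\le kl/(d-d_*).$$
It follows that $\prod_l\tau_l^{\,l}\le C\rho_d^{\,d_*-d}$. As $\rho_1\cdots\rho_d=\rho_d^{\,d}\prod_l\tau_l^{\,l}$, this proves (12).

*Step 3: The case $b=b_*$.* Each point of $\mathscr Z$ is within $2sT$ of some $\zeta\in\mathscr V$ with $|\zeta|\le2RT$. The forms $y_l$ are real, so the corresponding points of $S_b$ lie in the box
$$\{\omega:\ |y_l(\omega)|\le CT^2(\rho_l+b),\ 1\le l\le d\}.$$
There are finitely many possible bases $(y_l)$. After rounding each $\rho_l+b$ up to a power of two, at most $T^C$ boxes remain. Each is covered by $T^C\prod_l(1+\rho_l/b)$ balls of radius $b$. Expand this product, bound its top term by (12), and bound the others using $\rho_l\le CRT$. ∎

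### C.3. From evanescent waves to plane waves

**Lemma C.3 (Boundary layers).** Let $b\ge1$ and let $J\ge1$ be an integer. There are a lattice $G=(cb/J)\mathbb Z^d$ and a set $\Theta$ of at most $C(b+J)^{d-1}$ unit vectors with the following property. For every $\omega\in\mathbb R^d$ and every unit vector $\nu$, the function $e_{b\nu+i\omega}$ is uniformly within $2\cdot3^{-J}$ on $\Omega$ of a combination of plane waves with frequencies in $(G\cap\mathbb B(\omega,2b))+b\Theta$. The coefficients have $\ell^1$ norm at most $e^{C(b+J)}$.

**Proof.** Put $y=\nu\cdot x-h(\nu)\le0$, so that $e_{b\nu+i\omega}=e^{i\omega\cdot x}e^{by}$.

*Step 1: Interpolating the decay rate.* Fix a unit vector $\nu'\perp\nu$. For $1\le j\le J$, let $\omega_j$ be a point of $G$ nearest to $\omega-\sqrt2\,b\nu'+\frac{jb}{8J}\nu$. Write $\omega-\omega_j=u_j-q_j\nu$ with $u_j\perp\nu$, and set
$$z_j=\sqrt{|u_j|^2-b^2}+iq_j,\qquad\vartheta_j=\big(u_j-i(\operatorname{Re}z_j)\nu\big)/b .$$
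Then $\vartheta_j\cdot\vartheta_j=1$ and
$$e^{i\omega\cdot x}e^{z_jy}=e^{-z_jh(\nu)}\,e^{i\omega_j\cdot x}\,e^{ib\vartheta_j\cdot x},\qquad|e^{-z_jh(\nu)}|\le1.\tag{13}$$
If the constant in $G$ is small, then $|\omega_j-\omega|\le2b$ and $|z_j-b-ijb/(8J)|\le b/(32J)$. Hence $|z_j-b|\le b/4$ and $|z_j-z_l|\ge|j-l|b/(16J)$.

Interpolate $z\mapsto e^{zy}$ at $z_1,\dots,z_J$ and evaluate at $z=b$. By the Hermite–Genocchi formula, the error is at most
$$\frac{|y|^Je^{-3b|y|/4}}{J!}\Big(\frac b4\Big)^J\le3^{-J}.$$
The $j$th Lagrange coefficient has modulus at most $(4J)^{J-1}/((j-1)!\,(J-j)!)$. The sum of these moduli is at most $C^J$.

*Step 2: Interpolating the direction.* The polynomials of degree at most $N$, restricted to the unit sphere, form a space of dimension at most $CN^{d-1}$. Choose interpolation nodes $\Theta$ that maximize the modulus of the Vandermonde determinant. The Lagrange polynomials $l_\vartheta$, $\vartheta\in\Theta$, are then bounded by one on the sphere.

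The point $\vartheta_j$ equals $\cos(a)\,u_j/|u_j|+\sin(a)\,\nu$ for an imaginary $a$ with $|a|\le2$. Along this complexified great circle, polynomials become trigonometric polynomials in $a$. So the interpolation formula remains exact at $\vartheta_j$ for polynomials of degree at most $N$. Moreover, $|l_\vartheta(\vartheta_j)|\le e^{2N}$, by the maximum principle in the variable $e^{\pm ia}$.

Apply the formula to the Taylor polynomial of degree $N$ of $\vartheta\mapsto e^{ib\vartheta\cdot x}$. For $N=\lceil C'(b+J)\rceil$ with $C'$ large, and all $x\in\Omega$,
$$\Big|e^{ib\vartheta_j\cdot x}-\sum_{\vartheta\in\Theta}l_\vartheta(\vartheta_j)\,e^{ib\vartheta\cdot x}\Big|\le(1+|\Theta|e^{2N})\Big(\frac{Cb}N\Big)^N\le e^{-N}.$$
Insert this in (13) and use Step 1. For $C'$ large, the added error is at most $C^Je^{-N}\le3^{-J}$. ∎

### C.4. End of the proof

Let $\zeta=\eta+i\xi\in\mathscr Z$, and write $\eta=|\eta|\nu$ with $|\nu|=1$. Let $b$ be the largest power of two not exceeding $\min(b_*,\max(1,|\eta|))$, so that $\zeta\in\mathscr Z_b$. With $y$ as above, $(|\eta|-b)y\le\operatorname{diam}\Omega$ on $\Omega$.

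Let $\chi$ be a step function of Gevrey class two, equal to one on $(-\infty,\operatorname{diam}\Omega]$ and to zero near $+\infty$. Then $e^u\chi(u)=\int\kappa(t)e^{itu}dt$, with $|\kappa(t)|\le Ce^{-c\sqrt{|t|}}$. This bound follows from one integration by parts and the analogue of (9) for $\chi'$. Taking $u=(|\eta|-b)y$ gives, on $\Omega$,
$$e_\zeta=\int\kappa(t)\,e^{-it(|\eta|-b)h(\nu)}\,e_{b\nu+i(\xi+t\eta-tb\nu)}\,dt .$$
The range $|t|>T$ contributes less than any power of $1/R$. For $|t|\le T$, the frequency $\xi+t\eta-tb\nu$ belongs to $S_b$.

Apply Lemma C.3 with $J=\lceil C'\log R\rceil$, obtaining $G_b$ and $\Theta_b$, and set
$$\Lambda=\bigcup_{b\le b_*}\Big(\big(G_b\cap(S_b+\mathbb B(0,2b))\big)+b\Theta_b\Big).$$
Each ball in a covering of $S_b$ contributes at most $CJ^d(b+J)^{d-1}\le T^Cb^{d-1}$ frequencies. Lemma C.2 therefore gives $|\Lambda|\le T^C(R^{d-1}+R^{d_*}/b_*)$.

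Every $e_\zeta$, $\zeta\in\mathscr Z$, is within $CR^{-C'}$ of the absolutely convex compact set of combinations of these plane waves with coefficients of $\ell^1$ norm at most $Ce^{C(b_*+J)}$. Integrate against the measure of Lemma C.1, whose total variation does not depend on $C'$. Choosing $C'$ large enough makes the resulting error at most $CR^{-s}$. ∎

## Appendix D. From approximation to convergence rates

### D.1. Proof of the upper bound in Theorem 4.1

**Step 1: The kernel.** Let $C_1$ be a large constant and assume that $B\ge2C_1\log n$. Let $b_*$ be the largest power of two not exceeding $\min(B/(2C_1),\beta_n)$, and let $R=(nb_*)^{1/(2s+d_*)}$. Then
$$R^{2s+d-1}\le n,\qquad b_*\le R^{d_*-d+1}\le R,\qquad R^{-2s}\le Cr_n(B).$$
Proposition 3.3 gives a set $\Lambda$ with $|\Lambda|\le nR^{-2s}\log^Cn$. Put $B'=C_1(b_*+\log R)\le B$ and
$$K(x,y)=\frac{e^{B'}}{|\Lambda|}\sum_{\omega\in\Lambda}\cos(\omega\cdot(x-y)).$$
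This kernel has rank at most $2|\Lambda|\le n/\log n$, so $K\in\mathscr K_n(B)$.

Its reproducing space consists of the functions $g=\operatorname{Re}\sum c_\omega e^{i\omega\cdot x}$, and $\|g\|_K^2$ is the minimum of $|\Lambda|e^{-B'}\sum|c_\omega|^2$ over such representations. For $C_1$ large, Proposition 3.3 thus associates with each $f^\star\in\mathscr F$ a function $g^\star$ such that
$$\|f^\star-g^\star\|_{\mathbb P}^2+\|g^\star\|_K^2\le CR^{-2s}.\tag{14}$$

**Step 2: Comparing the norms.** The minimizing coefficients of $g$ satisfy $\sum|c_\omega|\le e^{B'/2}\|g\|_K$, and $B'\le CR$. Hence $g$ is uniformly within $\|g\|_K$ on $\Omega$ of its Taylor polynomial of degree $N=\lceil R\log^CR\rceil$.

On a fixed ball, polynomials $q$ of degree at most $N$ satisfy the Nikolskii inequality $\|q\|_\infty^2\le CN^{d+1}\|q\|_{L^2}^2$ (e.g., Ditzian and Prymak, 2016). Applying it on the balls of radius $r_0$ contained in $\bar\Omega$ gives
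$$\sup_\Omega g^2+\|g\|_K^2\le M\big(\|g\|_{\mathbb P}^2+\|g\|_K^2\big),\qquad M=R^{d+1}\log^CR .$$

Consider an average of $n$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $M$. By the matrix Chernoff inequality (Tropp, 2012), it dominates $I/2$ with probability at least $1-pe^{-n/(8M)}$. Therefore, outside an event of probability at most $2|\Lambda|e^{-n/(8M)}$ that depends only on the design,
$$\|g\|_{\mathbb P}^2\le2\big(\|g\|_n^2+\|g\|_K^2\big)\qquad\text{for all }g.\tag{15}$$

Since $s\ge2$, we have $n/M\ge R^2/\log^CR$. For any design, the conditional risk is at most $Ce^{B'}\le e^{CR}$, because $\sup\hat f_K^{\,2}\le e^{B'}\|\hat f_K\|_K^2\le e^{B'}n^{-1}\sum Y_i^2$ and $\sup_\Omega|f^\star|\le C$. The exceptional event thus contributes at most $R^{-2s}$ to the risk.

**Step 3: Bias and variance.** Write $\hat f_K=Wf^\star+\hat g$, where $\hat g=\sum_i\varepsilon_iw_i$. The minimizing property of $Wf^\star$ and the triangle inequality give
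$$\|Wf^\star-g^\star\|_n^2+\|Wf^\star-g^\star\|_K^2\le4\big(\|f^\star-g^\star\|_n^2+\|g^\star\|_K^2\big).$$
If $\mathbb K$ denotes the $n\times n$ kernel matrix, then
$$\|\hat g\|_n^2+\|\hat g\|_K^2=n^{-1}\varepsilon^\top\mathbb K(\mathbb K+nI)^{-1}\varepsilon,$$
which has expectation at most $2\sigma^2|\Lambda|/n$. By (14) and (15),
$$\mathscr E_n(K)\le C(R^{-2s}+|\Lambda|/n)\le r_n(B)\log^Cn.\qquad∎$$

### D.2. Proof of Corollary 4.2

For the first statement, the kernel is given by (2). It is dominated by the Sobolev kernel obtained for $\lambda_n=1/n$ and $\mu_n=0$. The latter has amplitude at most $Cn$ and effective dimension at most $Cn^{d/(2s)}$ (Doumèche, 2026, Theorem 4.5(i)). So Theorem 4.1 applies with $B=2\log n$.

For the second statement, let $\iota$ be the restriction map from $H^s_{\rm per}([-2L,2L]^d)$ to $L^2(\mathbb P_X)$. It is Hilbert–Schmidt because $s>d/2$. Regard $\mathscr D$ as a bounded operator from $H^s_{\rm per}([-2L,2L]^d)$ to $L^2(\Omega)$, and let $\Pi$ be the orthogonal projection on its null space. As $\mu_n\to\infty$ with $n$ fixed,
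$$L_K=\iota(\lambda_n+\mu_n\mathscr D^*\mathscr D)^{-1}\iota^*\longrightarrow\lambda_n^{-1}\iota\Pi\iota^*$$
in trace norm.

By Proposition 3.3 with $b_*\in(R/2,R]$, the class $\mathscr F$ lies within $CR^{-s}$ of a space of dimension at most $R^{d-1}\log^CR$. The $j$th eigenvalue of $\iota\Pi\iota^*$ is therefore at most $Cj^{-2s/(d-1)}\log^C(j+2)$. Hence $\mathscr N(K)\le\lambda_n^{-(d-1)/(2s)}\log^Cn$ for $\mu_n$ large enough.

Finally, if $K(x,x)\le an$ on $\Omega$, then (Mourtada and Rosasco, 2022; Bach, 2024, Chapter 7)
$$\mathbb E\|\hat f_K-f^\star\|_{\mathbb P}^2\le(1+a)^2\|f^\star\|_K^2+(1+a)\frac{\sigma^2\mathscr N(K)}n .$$
Here $a\le C$, and a Sobolev extension of $f^\star\in\mathscr F$ satisfies $\|f^\star\|_K^2\le C\lambda_n$. The choice $\lambda_n=n^{-2s/(2s+d-1)}$ gives the result. ∎
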